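# Convergence of the iterates of non-monotone trust-region algorithms with growing memory

Claude

*Autonomous unpublished manuscript*

**Keywords:** non-monotone algorithms, trust regions, convex constraints, Kurdyka–Łojasiewicz inequality.

**Abstract**

Toint proved that all limit points of his non-monotone trust-region algorithms are critical. We determine exactly how much memory such an algorithm may use if its iterates are to converge. We assume a locally Lipschitz gradient, bounded iterates and trial points, bounded model curvature, the Kurdyka–Łojasiewicz property, a Cauchy decrease measured by the regularized gap function, and predicted decreases at least proportional to the squared steplength. For memories that grow by zero or one at each accepted step, convergence is then guaranteed if and only if an explicit growth index equals one. In particular, a memory of $o(j)$ steps after $j$ accepted steps is admissible, and it preserves the rates of monotone methods for Łojasiewicz exponents above $1/2$. Every linearly growing memory can fail on a quadratic objective. Toint's adaptive algorithm can fail on a convex quadratic, and a simple safeguard repairs it.

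## 1 Introduction

We consider the problem

$$\min_{x\in X} f(x), \tag{1.1}$$

where $X\subseteq\mathbf R^n$ is closed and convex and $f$ has a locally Lipschitz gradient. Toint (1994) proposed two trust-region algorithms for (1.1), NMTR1 and NMTR2, which allow $f$ to increase. They compare the decrease achieved since an earlier *reference iterate* with the sum of all decreases predicted since then. His main result (Theorem 6 of that paper) is that a criticality measure tends to zero along the iterates; see also Section 10.1 of Conn *et al.* (2000).

That theorem does not say whether the iterates converge, and it makes no distinction between a short memory and an infinite one. Yet the length of the memory is the main design choice. Toint's experiments favoured very long memories, although he had reservations about always referring to the starting point.

Convergence of iterates is usually derived from the Kurdyka–Łojasiewicz (KL) inequality. For trust-region methods with monotone acceptance tests, see Absil *et al.* (2005) and Noll and Rondepierre (2013); see also Ouyang and Milzarek (2021) for composite problems. For descent methods that use an averaged reference value, see Qian *et al.* (2025b) and Kanzow and Lehmann (2024). The work closest to ours concerns the max-type rule of Grippo *et al.* (1986), for which convergence and rates have been obtained by Qian and Pan (2023), Qian *et al.* (2025a), Liu *et al.* (2026) and Jia and Wang (2027). These four papers cover nonsmooth objectives, which we do not. However, they all assume a *fixed* memory. They also rely on a bound on a subgradient in terms of the step, which a trust-region step need not satisfy.

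We allow the memory to be unbounded and give a necessary and sufficient condition on it. The condition admits every memory that is $o(j)$ after $j$ accepted steps. This is possible because Toint's test accumulates the predicted decreases. To our knowledge, convergence of the iterates of NMTR1 was not known even for a fixed memory. Our conclusion needs more assumptions than Toint's, namely the KL property, a particular criticality measure and a condition on the steplength. Without the last of these we still obtain a rate in his theorem: for a fixed memory, the measure is $o(k^{-1/2})$ along the whole sequence of iterations $k$.

Section 2 describes the algorithms and the assumptions, and Section 3 states the results. Section 4 constructs the examples that prove necessity. Section 5 discusses the adaptive algorithm, and Section 6 concludes. The convergence proofs are in the appendix.

## 2 The algorithms

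We write $P_X$ for the projection onto $X$ and $N_X(x)$ for the normal cone at $x$. We set $g_k=\nabla f(x_k)$ and $x^+=P_X(x-\nabla f(x))$. A point $x\in X$ is critical if $-\nabla f(x)\in N_X(x)$. Our criticality measure $\alpha(x)\ge0$ is defined by

$$\alpha(x)^2=\max_{y\in X}\left[-2\langle\nabla f(x),y-x\rangle-\|y-x\|^2\right], \tag{2.1}$$

and $\alpha_k=\alpha(x_k)$. The right-hand side is twice the regularized gap function of Fukushima (1992); see also Karimi *et al.* (2016). The maximum is attained at $x^+$, and the projection inequality gives

$$\|x^+-x\|^2\le-\langle\nabla f(x),x^+-x\rangle\le\alpha(x)^2. \tag{2.2}$$

Thus $\alpha$ is continuous and vanishes exactly at critical points, so it is one of the measures that Toint allows. It equals $\|\nabla f(x)\|$ when $X=\mathbf R^n$.

### 2.1 The non-monotone trust-region framework

We use $k$ to count all iterations and $j$ to count the successful ones. The iterate reached after $j$ successful iterations is $y_j$, and $F_j=f(y_j)$. The decrease predicted for the step from $y_j$ to $y_{j+1}$ is $\delta_j$.

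A *memory schedule* is a sequence of integers with $p_0=0$ and $p_j\le p_{j+1}\le p_j+1$. Its *windows* are the sets $W_j=\{j-p_j,\dots,j\}$.

**Algorithm NMTR**

**Step 0: Initialization.** The data are $x_0=y_0\in X$, $\Delta_0>0$, a memory schedule, and constants $\omega\ge1$, $\kappa\in(0,1)$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Set $k=j=0$.

**Step 1: Model definition.** Stop if $\alpha_k=0$. Otherwise choose a model $m_k$ such that

$$|m_k(x_k+s)-f(x_k)-\langle g_k,s\rangle|\le\tfrac12\omega\|s\|^2\quad\text{if }x_k+s\in X,\ \|s\|\le\Delta_k. \tag{2.3}$$

**Step 2: Step calculation.** Find $s_k$ with $x_k+s_k\in X$, $\|s_k\|\le\Delta_k$ and

$$d_k:=m_k(x_k)-m_k(x_k+s_k)\ge\kappa\alpha_k\min[\alpha_k/\omega,\Delta_k]. \tag{2.4}$$

**Step 3: Acceptance of the trial point.** Choose a reference $r\in W_j$, and let $\rho_k=\max[\rho_{1,k},\rho_{2,k}]$, where

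$$\rho_{1,k}=\frac{F_r-f(x_k+s_k)}{\sum_{i=r}^{j-1}\delta_i+d_k},\qquad \rho_{2,k}=\frac{f(x_k)-f(x_k+s_k)}{d_k}. \tag{2.5}$$

If $\rho_k\ge\eta_1$, the iteration is successful: set $y_{j+1}=x_{k+1}=x_k+s_k$ and $\delta_j=d_k$, and increase $j$ by one. Otherwise set $x_{k+1}=x_k$.

**Step 4: Radius update.** Choose $\Delta_{k+1}$ in $[\Delta_k,\gamma_3\Delta_k]$ if $\rho_k\ge\eta_2$, in $[\gamma_2\Delta_k,\Delta_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ otherwise. Increase $k$ by one and return to Step 1.

The denominator of $\rho_{1,k}$ includes the current prediction $d_k$, as Lemma 1 of Toint (1994) requires. The radius is never forced to increase. By a *run* we always mean one that does not stop.

We say that the *maximum rule* is used if $r$ is the latest index that maximizes $F_r$ over $W_j$. Algorithm NMTR1 with memory $p$ is the maximum rule with $p_j=\min[j,p]$. Algorithm NMTR2 is considered in Section 5.

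### 2.2 The growth index of the memory

The left endpoint $j-p_j$ of the window increases by zero or one with $j$. Suppose that it is unbounded, and define

$$t_0=0,\qquad t_{\ell+1}=\min\{j: j-p_j>t_\ell\}.$$

The windows $I_\ell:=W_{t_\ell}=\{t_{\ell-1}+1,\dots,t_\ell\}$, $\ell\ge1$, then partition the positive integers. We call them *epochs*, and write $\ell(j)$ for the number of the epoch containing $j$. Their lengths $p_{t_\ell}+1$ are nondecreasing. For $\ell\ge1$ we have

$$t_{\ell-1}<j-p_j\le t_\ell\ \text{ if } t_\ell\le j<t_{\ell+1},\quad\text{with } j-p_j=t_\ell\ \text{ if } j=t_{\ell+1}-1. \tag{2.6}$$

The *growth index* of the schedule is

$$\Lambda=\inf_{M\ge1}\ \limsup_{\ell\to\infty}\left(\frac{t_{\ell+M}}{t_\ell}\right)^{1/M}\in[1,\infty].$$

We set $\Lambda=\infty$ if $j-p_j$ is bounded. Since $t_\ell-t_{\ell-1}=p_{t_\ell}+1$, we have $\Lambda=1$ whenever $p_j=o(j)$, and $\Lambda=1/(1-c)$ if $p_j/j\to c<1$.

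### 2.3 Assumptions

**A1.** The gradient $\nabla f$ is locally Lipschitz, and the iterates and trial points remain in a bounded set.

**A2.** The KL property holds at every limit point $\bar x$ of the iterates. This means that there are a neighbourhood $U$ of $\bar x$ and a continuous concave function $\varphi$ on some $[0,\zeta)$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\zeta)$, such that

$$\varphi'(f(x)-f(\bar x))\,\operatorname{dist}(0,\nabla f(x)+N_X(x))\ge1$$

for all $x\in U\cap X$ with $0<f(x)-f(\bar x)<\zeta$. The property holds with *exponent* $\theta$ if $\varphi(\tau)$ can be taken proportional to $\tau^{1-\theta}$.

**A3.** There is $\sigma>0$ such that $d_k\ge\sigma\|s_k\|^2$ at all successful iterations.

We comment briefly on these conditions.

1. A1 is weaker than Toint's assumption that $f$ is twice continuously differentiable and $X$ is bounded. A2 holds, for example, when $f$ and $X$ are definable in the same o-minimal structure, and in particular when they are semi-algebraic (Bolte *et al.*, 2007).

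2. Conditions (2.4) and A3 can always be met. Let $w=x_k^+-x_k$ and $t=\min[1/\omega,\Delta_k/\|w\|]$. By (2.3), the step $tw$ decreases the model by at least $t(-\langle g_k,w\rangle-\frac12\|w\|^2)=\frac12t\alpha_k^2$. By (2.2), it therefore satisfies both conditions with $\kappa=\sigma=\frac12$. It can replace any step that violates them.

3. The usual projected-gradient Cauchy steps also qualify. For $t\in(0,1]$, let $s(t)=P_X(x_k-tg_k)-x_k$ and $\xi=-\langle g_k,s(t)\rangle$. Then $\xi\ge\|s(t)\|^2/t$. Since $s(t)$ maximizes $-\langle g_k,s\rangle-\|s\|^2/(2t)$ over feasible steps, comparison with $tw$ gives $\xi\ge\frac12t\alpha_k^2$. Hence $\xi\ge\alpha_k\|s(t)\|/\sqrt2$. So (2.4) and A3 hold, with suitable constants, if for a fixed $c>0$ we have $d_k\ge c\xi$ and either $t\ge c/\omega$ or $\|s(t)\|\ge c\Delta_k$.

4. A3 follows from (2.4) and the restriction $\|s_k\|\le\bar\kappa\alpha_k$ of Deng *et al.* (1993). It also holds if the models are uniformly strongly convex and $x_k+s_k$ minimizes $m_k$ on the segment $[x_k,x_k+s_k]$.

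5. A3 cannot be dropped, even for monotone runs. For $f(u,v)=\frac12v^2$ with the exact model, one may halve $v$ at each step while $u$ alternates between 0 and 1.

6. Nor can $\alpha_k$ be replaced in (2.4) by the smaller measure $\|x_k^+-x_k\|$. Take $f(u,v)=v$ on $[0,1]^2$ with the exact model, $v_0=\frac12$, $v_{j+1}=v_j-v_j^2$ and $|u_{j+1}-u_j|\le v_j$. The weakened (2.4) and A3 hold, but $\sum v_j=\infty$, so $u_j$ need not converge.

## 3 Convergence results

Our main result is the following.

**Theorem 1** *Let a memory schedule with growth index $\Lambda$ be given.*

*(i) Suppose that $\Lambda=1$. Then every run of Algorithm NMTR that satisfies A1–A3 has $\sum_k\|x_{k+1}-x_k\|<\infty$ and converges to a critical point of (1.1), however the references are chosen in their windows.*

*(ii) Suppose that $\Lambda>1$, and fix any $\eta_1,\eta_2,\gamma_1,\gamma_2,\gamma_3$ and $\kappa\le\frac12$. Then there are a problem on a box in at most four variables and a run with the maximum rule, for suitable $\omega$ and $\Delta_0$, that satisfies A1–A3 and whose limit points fill a segment. In this run $\rho_k\ge1$ for all $k$, the models are quadratics with bounded and uniformly positive definite Hessians, and each step minimizes its model exactly. If $\liminf p_j/j>0$, the objective can be taken quadratic.*

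For schedules such that $p_j/j$ has a limit, convergence is thus guaranteed exactly when that limit is zero. The next result gives the speed of convergence.

**Theorem 2** *In the situation of Theorem 1(i), suppose that the KL property holds at the limit $x_*$ with exponent $\theta\in[\frac12,1)$. If $\theta>\frac12$, then*

$$|F_j-f(x_*)|+\alpha(y_j)^2=O\big(j^{-1/(2\theta-1)}\big),\qquad\|y_j-x_*\|=O\big(j^{-(1-\theta)/(2\theta-1)}\big).$$

*If $\theta=\frac12$, all these quantities are $O(\chi^{\ell(j)})$ for some $\chi\in(0,1)$.*

For $\theta>\frac12$ these are the orders known for monotone methods (Attouch and Bolte, 2009). They are expressed in accepted steps, not in epochs, although the length of an epoch may tend to infinity.

Finally, the KL property makes Toint's conclusion quantitative without A3.

**Theorem 3** *Consider a run that satisfies A1 and A2, with $j-p_j\to\infty$. Then $\alpha(y_j)=o(\ell(j)^{-1/2})$. If the schedule is bounded, as in NMTR1 with finite $p$, then $\alpha_k=o(k^{-1/2})$.*

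Theorem 1(ii) is proved in the next section. The other statements are proved in the appendix.

## 4 Some examples with long memories

In all our examples the objective is independent of one variable, along which the iterates drift. Every iteration is successful, so $j=k$. We put

$$G_j=F_j+\sum_{i<j}\delta_i.$$

Then $\rho_{1,j}\ge1$ if and only if $G_{j+1}\le G_r$, and $\rho_{2,j}\ge1$ if and only if $G_{j+1}\le G_j$.

**Lemma 4** *Let $f_0$ have a Lipschitz gradient that vanishes at the origin. Let $\hat y_j\to0$, and put $\hat g_j=\nabla f_0(\hat y_j)$ and $\hat s_j=\hat y_{j+1}-\hat y_j$. Suppose that $\hat g_j\ne0$, that $\sum\|\hat g_j\|=\infty$, and that for some $C$*

$$\|\hat s_j\|\le C\|\hat g_j\|,\qquad-\langle\hat g_j,\hat s_j\rangle\ge\|\hat g_j\|^2/C. \tag{4.1}$$

*Suppose also that the ratios computed from $F_j=f_0(\hat y_j)$ and $\delta_j=-\frac12\langle\hat g_j,\hat s_j\rangle$ satisfy $\rho_j\ge1$ for all $j$. Then, for $f(u,\hat y)=f_0(\hat y)$ on a box, there is a run that satisfies A1 and A3, has models and steps as in Theorem 1(ii), and has the limit set $[0,1]\times\{0\}$ in the interior of the box.*

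**Proof.** Since $\hat g_j\to0$ and $\sum\|\hat g_j\|=\infty$, we can let $u_j$ cross $[0,1]$ infinitely often with $|u_{j+1}-u_j|\le\|\hat g_j\|$. The points $y_j=(u_j,\hat y_j)$ have the required limit set. Their gradients $g_j$ and steps $s_j$ satisfy (4.1) with a larger $C$.

Take as model Hessian the BFGS update of the identity,

$$H_j=I-\frac{s_js_j^T}{\|s_j\|^2}+\frac{g_jg_j^T}{|\langle g_j,s_j\rangle|}.$$

It is positive semidefinite, with $\|H_j\|\le1+C$ and $\det H_j=|\langle g_j,s_j\rangle|/\|s_j\|^2\ge C^{-3}$. These matrices are therefore uniformly positive definite. Since $H_js_j=-g_j$, the step $s_j$ is the unconstrained minimizer of the model, and it predicts the decrease $\delta_j$.

Let $X$ be a box containing the closure of $\{y_j\}$ in its interior. Keep the radius equal to the diameter of $X$, as $\rho_j\ge1$ permits. Comments 2 and 4 of Section 2.3 give (2.4) and A3. □

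### 4.1 A reference that stays in the past

Suppose that $j-p_j\le J$ for all $j$. Take $f_0(v)=\frac12v^2$ and

$$v_j=2^{-j}\quad(j\le J+2),\qquad v_{J+2+i}=(-1)^i\,\frac{2^{-J-2}}{i+1}\quad(i\ge0).$$

Then (4.1) holds and $\sum|v_j|=\infty$. The values $F_j$ decrease strictly, so the maximum rule selects $r=j-p_j\le J$.

For $j<J+2$ we have $G_j-G_{j+1}=v_j^2/8>0$. For the later steps $\delta_j\le v_j^2$, so their predictions add up to at most $4^{-J-2}\pi^2/6$. This is less than $4^{-J}/8=G_J-G_{J+1}$. Hence $G_{j+1}\le G_J\le G_r$ for all $j\ge J$, and Lemma 4 applies. A2 holds with exponent $\frac12$.

From now on $j-p_j$ is unbounded.

### 4.2 A linearly growing memory

We first construct some paths for the function $vw$ on $\mathbf R^2$. Its gradient at $Q=(v,w)$ has norm $\|Q\|$. The *cost* of a move from $Q$ to $Q'=(v',w')$ is minus the inner product of this gradient with $Q'-Q$, that is, $2vw-wv'-vw'$. It is twice the predicted decrease.

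A *peak* of size $B$ is one of the points $\pm(B,B)$, where the function equals $B^2$. An *axis point* of size $a$ is a point of norm $a$ on a coordinate axis, where the function vanishes. Fix $q\in[\frac12,1)$ and put $\varepsilon=(1-q)/36$. With suitable choices of signs, the following moves are available.

- From an axis point of size $a$, we can reach a point of any size $a'$ on the other axis, at cost $aa'$.
- From an axis point of size $a$, we can reach a peak of any size $B$, at cost $aB$.
- From a peak of size $B$, we can reach an axis point of size $(2-\varepsilon)B$, at cost $\varepsilon B^2$.

A *descending arc* of $N\ge3$ moves goes from a peak of size $B$ to a peak of size $\sqrt q\,B$, through axis points of sizes

$$a_1=(2-\varepsilon)B,\qquad a_i=\varepsilon B\max[N^{-1/2},2^{-i},2^{i-N}]\quad(2\le i<N).$$

Since $a_i\le\varepsilon B$ for $i\ge2$ and $\sum_{i\ge2}a_i^2\le2\varepsilon^2B^2$, its total cost is at most

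$$\varepsilon B^2+a_1a_2+\sum_{i\ge2}a_i^2+a_{N-1}B\le6\varepsilon B^2.$$

An *entry arc* of $N\ge3$ moves goes from the origin to a peak of size $B$, through axis points of sizes

$$a_i=\varepsilon B\max[N^{-1/2},2^{i-N}]\quad(1\le i<N).$$

Here $a_1=\varepsilon BN^{-1/2}$ and the first move costs nothing. The successive costs are nondecreasing, and their sum is again at most $6\varepsilon B^2$.

In both arcs, every point other than the origin has norm at least $\varepsilon BN^{-1/2}$. Consecutive nonzero points have norms within a factor that depends only on $\varepsilon$. Hence every move, except the one from the origin, satisfies (4.1) with a constant that depends only on $\varepsilon$.

Now suppose that $\liminf p_j/j>0$. There are then $q\in[\frac12,1)$ and $\mu\ge1$ such that $t_\ell\le qt_{\ell+1}$ and $t_{\ell+1}-t_\ell\ge3$ for all $\ell\ge\mu$. Take $f_0(v,w)=vw$ and $Q_j=2^{-j}(1,1)$ for $j\le t_\mu$. These initial steps have $\rho_{2,j}=\frac32$. For each $\ell\ge\mu$, follow a descending arc from time $t_\ell$ to time $t_{\ell+1}$, and let $B_\ell$ be the size of the peak at time $t_\ell$.

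For $\ell\ge\mu$ and $t_\ell\le j<t_{\ell+1}$ we have

$$G_{j+1}-G_{t_\ell}\le(q-1+3\varepsilon)B_\ell^2\le0. \tag{4.2}$$

By (2.6), the maximum rule selects $r=t_\ell$ if $\ell>\mu$. If $\ell=\mu$, it selects some $r\le t_\mu$, for which $G_r\ge G_{t_\mu}$. So $\rho_{1,j}\ge1$.

The gradient norms along the $\ell$-th arc add up to at least $\varepsilon B_\ell\sqrt{(1-q)t_{\ell+1}}$, which is nondecreasing in $\ell$. Lemma 4 therefore applies, and A2 again holds with exponent $\frac12$. Together with Section 4.1, this proves the last sentence of Theorem 1(ii).

### 4.3 An arbitrary memory with $\Lambda>1$

The memory may now be short for very long periods. We add a slowly converging variable $z$, whose decrease pays for an excursion in the $(v,w)$-plane whenever the memory becomes long.

*Choice of the stages.* Choose $q\in[\frac12,1)$ with $q\Lambda>1$. By the definition of $\Lambda$, for each $R>1$ there are pairs $\mu<\nu$, with $\mu$ beyond any given bound, such that $q^\nu t_\nu\ge Rq^\mu t_\mu$. Among these take one with $\nu-\mu$ minimal. Minimality and $R>1$ imply that $t_\mu<qt_{\mu+1}$ and $t_{\nu-1}<qt_\nu$.

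For $m=1,2,\dots$, choose such a pair $(\mu_m,\nu_m)$ with $R=4^m$, in such a way that $(1-q)t_{\mu_1}\ge4$ and $\mu_{m+1}\ge\nu_m+2$. Put

$$N_m=\min[t_{\mu_m+1}-t_{\mu_m},\,t_{\mu_m}]\ge(1-q)t_{\mu_m}\ge4,\qquad\tau_m=t_{\mu_m}+N_m,\qquad\tau_0=-1.$$

*The objective.* Let $c_j=2^{-m}/t_{\mu_m}$ for $\tau_{m-1}<j\le\tau_m$. This sequence is nonincreasing. It is summable because $\tau_m\le2t_{\mu_m}$. Put $z_j=\sum_{i\ge j}c_i$.

Define $h$ by $h(0)=0$ and $h'(z_j)=c_j$, with $h'$ affine between consecutive $z_j$, zero for $z\le0$ and constant for $z\ge z_0$. The slopes $(c_j-c_{j+1})/c_j$ of $h'$ lie in $[0,1]$, so $h$ is convex and $h'$ is Lipschitz. We take

$$f_0(v,w,z)=vw+h(z).$$

If $f_0=e>0$, then either $vw\ge e/2$, so that $\|\nabla f_0\|\ge\sqrt e$, or $h(z)\ge e/2$, so that $\|\nabla f_0\|\ge h'(h^{-1}(e/2))$. Here $h^{-1}$ is the concave inverse of $h$ on $[0,\infty)$. Thus A2 will hold with $\varphi(e)=2\sqrt e+2h^{-1}(e/2)$.

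*The iterates.* We take $\hat y_j=(Q_j,z_j)$, with $Q_j=0$ except in the following stages. For stage $m$, write $\mu=\mu_m$, $\nu=\nu_m$ and $c=2^{-m}/t_\mu$.

From time $t_\mu$ to time $t_{\mu+1}$, follow an entry arc to a peak of size $B_{\mu+1}=\frac12c\sqrt{N_m}$. For $\mu<\ell<\nu$, follow a descending arc from time $t_\ell$ to time $t_{\ell+1}$. As before, $B_\ell$ is the size of the peak at time $t_\ell$. Finally return to the origin in one move, at cost $2B_\nu^2$.

Clearly $\hat y_j\to0$. The first move of the entry arc has length at most $c=c_{t_\mu}$, so (4.1) holds at all steps with one constant.

*Acceptance.* Let $Y_j=v_jw_j$ and $Z_j=h(z_j)$, and let $\pi_j$ be the cost of the $j$-th planar move. Then $Z_j-Z_{j+1}=\frac12c_j(c_j+c_{j+1})$ and $\delta_j=\frac12(c_j^2+\pi_j)$. Therefore

$$G_j-G_{j+1}=b_j+Y_j-Y_{j+1}-\tfrac12\pi_j,\qquad b_j:=\tfrac12c_jc_{j+1}>0.$$

Outside the arcs, including at the return to the origin, this equals $b_j$, so $\rho_{2,j}\ge1$. Two cases remain.

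(a) Let $t_\mu\le j<t_{\mu+1}$. By (2.6), the window does not meet the previous stage. So $F$ decreases strictly on the window, which gives $r\le t_\mu$ and $G_r\ge G_{t_\mu}$. Put $\vartheta=(j+1-t_\mu)/(t_{\mu+1}-t_\mu)$. Since $b_i=c^2/2$ for the first $N_m$ steps of the arc, and the costs are nondecreasing,

$$\sum_{i=t_\mu}^jb_i\ge\tfrac12\vartheta N_mc^2=2\vartheta B_{\mu+1}^2,\qquad Y_{j+1}+\tfrac12\sum_{i=t_\mu}^j\pi_i\le(1+3\varepsilon)\vartheta B_{\mu+1}^2.$$

Hence $G_{j+1}\le G_{t_\mu}\le G_r$.

(b) Let $t_\ell\le j<t_{\ell+1}$ with $\mu<\ell<\nu$. Since $F_i<F_{t_\ell}$ for $t_\ell<i\le j$, we have $t_{\ell-1}<r\le t_\ell$. If $r=t_\ell$, the estimate (4.2) applies.

If $r<t_\ell$, then $j+1<t_{\ell+1}$ by (2.6), and so $Y_r=Y_{j+1}=0$. Moreover, $F_r\ge F_{t_\ell}$ means that $Z_r-Z_{t_\ell}\ge B_\ell^2$. From $c_{i+1}\le c_i$ we get $b_i\ge\frac12(Z_i-Z_{i+1})-\frac14(c_i^2-c_{i+1}^2)$. Therefore

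$$\sum_{i=r}^{t_\ell-1}b_i\ge\tfrac12B_\ell^2-\tfrac14(c_r^2-c_{t_\ell}^2)\ge\tfrac14B_\ell^2.$$

For the last inequality, note that $c_r=c_{t_\ell}$ if $\ell>\mu+1$, while $c_r^2\le c^2=4B_\ell^2/N_m\le B_\ell^2$ if $\ell=\mu+1$. The moves from time $r$ to time $j+1$ belong to two arcs, so

$$\tfrac12\sum_{i=r}^j\pi_i\le3\varepsilon(1+1/q)B_\ell^2\le\tfrac14B_\ell^2.$$

Again $G_{j+1}\le G_r$.

*Divergence.* On the last arc of stage $m$, every gradient has norm at least $\varepsilon B_\nu(t_\nu-t_{\nu-1})^{-1/2}$. The square of the sum of these norms is thus at least

$$\varepsilon^2B_\nu^2(t_\nu-t_{\nu-1})\ge\tfrac14\varepsilon^2(1-q)^2\,4^{-m}q^{\nu-\mu}\frac{t_\nu}{t_\mu}\ge\tfrac14\varepsilon^2(1-q)^2.$$

Hence $\sum\|\hat g_j\|=\infty$. Lemma 4 completes the proof of Theorem 1(ii). □

## 5 A safeguarded adaptive algorithm

Algorithm NMTR2 changes its reference only after a preset number of successful iterations have failed to improve the best value found so far. It is an instance of Algorithm NMTR with $p_j=j$. Call $j-r$ the *age* of the reference.

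**Corollary 5** *(i) On a convex quadratic over a box in $\mathbf R^2$, NMTR2 has a run that satisfies A1–A3, with models and steps as in Theorem 1(ii), and does not converge.*

*(ii) The conclusions of Theorem 1(i) hold for every run of NMTR2 that satisfies A1–A3 and in which the age of the reference is $o(j)$.*

**Proof.** In the example of Section 4.1 with $J=0$, every step improves the best value. So NMTR2 keeps the reference $r=0$, which proves (i).

For (ii), let $a_j\le j$ be the largest age used while $y_j$ is the current iterate, and put

$$p_j=\Big\lfloor\inf_{0<c\le1}\big[cj+\sup_i(a_i-ci)\big]\Big\rfloor.$$

This is a memory schedule with $a_j\le p_j=o(j)$, so Theorem 1(i) applies. □

This suggests a safeguard. At the start of Step 3, if the age of the reference exceeds $j/\log(j+e)$, make the current iterate the reference. One extra counter suffices to implement this, and convergence under A1–A3 follows from Corollary 5(ii).

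## 6 Conclusions

Under A1–A3 and the Cauchy condition (2.4), we have strengthened Toint's theorem from criticality of limit points to convergence with finite length, and we have identified all memory schedules for which this holds. Sublinear memories are admissible, and for KL exponents above $\frac12$ they leave the classical orders of convergence unchanged. Linear memories and the unmodified adaptive rule are not admissible.

The negative results concern the worst case. They use positive definite Hessian approximations, and in Section 4.3 the objective has a Lipschitz gradient but is not twice differentiable. They do not settle what happens with exact Hessians, and we have not tested the safeguard numerically.

## Appendix: Convergence theory for Algorithm NMTR

We assume A1 throughout. The iterates, the trial points and the points $x_k^+$ then lie in a compact convex set $Y\subseteq X$. Conditions (2.3) and (2.4) remain true if $\omega$ is increased, so we may suppose that $\omega$ is a Lipschitz constant of $\nabla f$ on $Y$. It follows that

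$$|f(x_k)-f(x_k+s_k)-d_k|\le\omega\|s_k\|^2. \tag{A.1}$$

By Step 3, for each successful step $j$ there is an $r\in W_j$ such that

$$F_{j+1}\le F_r-\eta_1\sum_{i=r}^j\delta_i. \tag{A.2}$$

We take $r=j$ if the step was accepted through $\rho_{2,k}$.

We first bound the change in the criticality measure over one step.

**Lemma 6** *For all $k$,*

$$\alpha_{k+1}\le\alpha_k+5\omega\|s_k\|\qquad\text{and}\qquad\alpha_k^2-\alpha_{k+1}^2\le(10\omega/\kappa)\,d_k.$$

**Proof.** We may assume that iteration $k$ is successful. Let $x,x'\in Y$ and $s=x'-x$. Use $y=(x')^+$ in (2.1), both at $x'$, where it is optimal, and at $x$. Subtracting, and using $\|(x')^+-x'\|\le\alpha(x')$, we obtain

$$\alpha(x')^2\le\alpha(x)^2+2\langle\nabla f(x),s\rangle+\|s\|^2+4\omega\|s\|\alpha(x'). \tag{A.3}$$

By (2.3), $|d_k+\langle g_k,s_k\rangle|\le\frac12\omega\|s_k\|^2$. Taking $(x,x')=(x_k,x_{k+1})$ in (A.3) therefore gives

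$$(\alpha_{k+1}-2\omega\|s_k\|)^2\le\alpha_k^2+6\omega^2\|s_k\|^2,$$

and the first inequality follows. Taking $(x,x')=(x_{k+1},x_k)$ gives

$$\alpha_k^2-\alpha_{k+1}^2\le2d_k+4\omega\|s_k\|^2+4\omega\|s_k\|\alpha_k.$$

If $\Delta_k\le\alpha_k/\omega$, the right-hand side is at most $2d_k+8\omega\alpha_k\Delta_k\le10\omega d_k/\kappa$, by (2.4). Otherwise (2.4) directly gives $\alpha_k^2\le\omega d_k/\kappa$. □

The next lemma is a variant of Lemma 2 of Toint (1994).

**Lemma 7** *There is $C_0>0$ such that, for each $k$, at least one of the following holds:*

*(a) the iteration is successful, $f(x_{k+1})<f(x_k)$ and $\Delta_{k+1}\ge\Delta_k$;*

*(b) $\alpha_{k+1}\le C_0\Delta_{k+1}$.*

**Proof.** If $\rho_{2,k}\ge\eta_2$, then (a) holds. Otherwise (A.1) gives $(1-\eta_2)d_k<\omega\Delta_k^2$. By (2.4), this implies $\alpha_k\le\omega\Delta_k/(\kappa(1-\eta_2))$. Now (b) follows from Lemma 6 and $\Delta_{k+1}\ge\gamma_1\Delta_k$. □

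We can now recover Toint's conclusion for the measure (2.1), together with an explicit bound.

**Lemma 8** *There are infinitely many successful iterations, the sums $D_j=\sum_{i\ge j}\delta_i$ are finite, and*

$$\alpha(y_j)^2\le(10\omega/\kappa)D_j. \tag{A.4}$$

*In particular, $\alpha_k\to0$.*

**Proof.** Induction on (A.2) gives $F_j+\eta_1\sum_{i<j}\delta_i\le F_0$. Since $f$ is bounded on $Y$, we get $\sum\delta_i<\infty$.

Suppose that $\alpha_k\ge\epsilon>0$ for all large $k$. By Lemma 7, $\Delta_{k+1}\ge\min[\Delta_k,\epsilon/C_0]$ for these $k$, so the radii are bounded away from zero. There must then be infinitely many successful iterations, and by (2.4) their predicted decreases are bounded away from zero. This contradicts $\sum\delta_i<\infty$.

Hence $\liminf\alpha_k=0$. Since every $\alpha_k$ is positive, infinitely many iterations are successful. Now sum the second inequality of Lemma 6 over the successful steps from $y_j$ to $y_i$, and let $i\to\infty$ along a subsequence with $\alpha(y_i)\to0$. This gives (A.4). □

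Let $f_*=\limsup F_j$. The next lemma is where the accumulation of predictions in (2.5) is exploited: the excess of a value over $f_*$ is compared with the sum of *all* future predictions.

**Lemma 9** *Every window $W_j$ contains an index $i$ with $F_i-f_*\ge\eta_1D_i$.*

**Proof.** Put $\Gamma_i=F_i-f_*-\eta_1D_i$. By (A.2), $\Gamma_{j+1}\le\max_{W_j}\Gamma$. Since $W_{j+1}\subseteq W_j\cup\{j+1\}$, the sequence $\max_{W_j}\Gamma$ is nonincreasing. Each of its terms is therefore at least $\limsup\Gamma_i=0$. □

Following Qian and Pan (2023) and Qian *et al.* (2025a), we use the KL inequality only at iterates whose values are high enough. The proof below uses the uniformization argument of Bolte *et al.* (2014). It passes through $x^+$, as is done for the forward-backward envelope (Themelis *et al.*, 2018).

**Lemma 10** *Assume A2, and let $\beta\in(0,1]$. There is a function $\Phi$, with the properties required of $\varphi$ in A2, such that for all large $j$*

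$$F_j-f_*\ge\beta D_j\quad\Longrightarrow\quad\delta_j\ge\Phi'(D_j)^{-2}. \tag{A.5}$$

*If the iterates converge to a point at which the exponent is $\theta\in[\frac12,1)$, we can arrange that $\Phi'(\tau)=O(\tau^{-\theta})$ as $\tau\to0$.*

**Proof.** Let $\Omega$ be the nonempty compact set of limit points at which $f=f_*$. Cover it by finitely many of the neighbourhoods in A2 and add the corresponding functions. We obtain one function $\varphi$ that is valid on a neighbourhood of $\Omega$.

Consider the indices $k$ with $e:=f(x_k)-f_*>0$. If there are infinitely many, then along them $e\to0$ and $x_k$ approaches $\Omega$. So does $x_k^+$, by (2.2) and Lemma 8.

By (2.2), $f(x_k)-f(x_k^+)\le2\omega\alpha_k^2$. Also $x_k-g_k-x_k^+\in N_X(x_k^+)$, so

$$\operatorname{dist}(0,\nabla f(x_k^+)+N_X(x_k^+))\le2\omega\alpha_k.$$

If $f(x_k^+)-f_*\le e/2$, the first of these bounds gives $1/\alpha_k\le2\sqrt{\omega/e}$. Otherwise, for large $k$, the KL inequality at $x_k^+$ and the concavity of $\varphi$ give $1/\alpha_k\le2\omega\varphi'(e/2)$.

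Define $\hat\varphi(\tau)=4\sqrt{\omega\tau}+4\omega\varphi(\tau/2)$. Put $\psi(\tau)=1/\hat\varphi'(\tau)$ for small $\tau>0$, and $\psi(\tau)=0$ for $\tau\le0$. The function $\psi$ is nondecreasing, and we have shown that

$$\alpha_k\ge\psi(f(x_k)-f_*)\quad\text{for all }k\ge k_0,$$

for some $k_0$.

Choose $c\in(0,1/C_0]$ so that the inequality $\Delta_k\ge c\,\psi(f(x_k)-f_*)$ holds for $k=k_0$. It then holds for all $k\ge k_0$, by induction. Indeed, in case (a) of Lemma 7 the left-hand side does not decrease and the right-hand side does not increase. In case (b), $\Delta_{k+1}\ge\alpha_{k+1}/C_0$.

By (2.4), $d_k\ge\kappa\min[1/\omega,c]\,\psi(f(x_k)-f_*)^2$ for $k\ge k_0$. So (A.5) holds with $\Phi(\tau)=C\hat\varphi(\beta\tau)$ for a large enough constant $C$. The last assertion follows from this formula. □

From now on $j-p_j\to\infty$, and we write $E_\ell=D_{t_\ell+1}$. The predictions in the epoch $I_\ell$ add up to $E_{\ell-1}-E_\ell$, and

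$$E_\ell\le D_{j+1}<D_j\le E_{\ell-1}\quad\text{for } j\in I_\ell.$$

**Proof of Theorem 3.** Apply Lemma 10 with $\beta=\eta_1$. For large $\ell$, let $i\in I_\ell$ be given by Lemma 9. By (A.5) and concavity,

$$\frac1{\Phi'(E_\ell)}\le\frac1{\Phi'(D_i)}\le\Phi'(D_i)\delta_i\le\Phi(D_i)-\Phi(D_{i+1})\le\Phi(E_{\ell-1})-\Phi(E_\ell).$$

The left-hand side is thus summable. It is also nonincreasing, so it is $o(1/\ell)$. Concavity gives $E_\ell\le\Phi(E_\ell)/\Phi'(E_\ell)=o(1/\ell)$, and the first claim follows from (A.4).

If the schedule is bounded, this reads $\alpha(y_j)=o(j^{-1/2})$. Choose $c\in(0,1)$ so small that $\gamma:=\gamma_3^c\gamma_2^{1-c}<1$. Let $j$ be the number of successful iterations before iteration $k$. For the indices $k$ with $j\ge ck$, we get $\alpha_k=o(k^{-1/2})$ at once.

If $j<ck$, let $k'$ be the last unsuccessful iteration before $k$. For $k'<i\le k$ we have $\Delta_i\le\Delta_0\gamma_3^j\gamma_2^{k-j}\le\Delta_0\gamma^k$. Lemma 7(b) holds at $k'$, so Lemma 6 gives $\alpha_k\le(C_0+5\omega k)\Delta_0\gamma^k$. This is again $o(k^{-1/2})$. □

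We now turn to the main theorem. In each epoch, either the sum of the remaining predictions contracts by a fixed factor, or the KL inequality applies at every step. We combine these two kinds of progress over periods in which the step count at least doubles.

**Proof of Theorem 1(i).** By (A.1) and A3,

$$|F_{j+1}-F_j|\le C_1\delta_j,\qquad C_1=1+\omega/\sigma.$$

Hence $F_j\to f_*$ and

$$|F_j-f_*|\le C_1D_j. \tag{A.6}$$

*Fast and slow epochs.* Fix $q\in(0,1)$ so close to one that $\beta:=\eta_1q-C_1(1-q)>0$, and let $\Phi$ be given by Lemma 10. Call $I_\ell$ *fast* if $E_\ell\le qE_{\ell-1}$, and *slow* otherwise.

Let $I_\ell$ be slow, and let $i\in I_\ell$ be given by Lemma 9. For every $j\in I_\ell$,

$$F_j-f_*\ge\eta_1D_i-C_1(E_{\ell-1}-E_\ell)\ge\beta E_{\ell-1}\ge\beta D_j.$$

Therefore

$$\delta_j\ge\Phi'(D_j)^{-2}\quad\text{for every $j$ in every sufficiently late slow epoch.} \tag{A.7}$$

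*Grouping the epochs.* Fix $a\ge1$. We need only $a=1$ here, and will use other values for Theorem 2. Choose $\lambda>1$ with $\lambda^aq<1$.

Since $\Lambda=1$, there is $M_0$ such that $t_{\ell+M_0}\le\lambda^{M_0}t_\ell$ for all large $\ell$. Iterating this inequality, we find $K\ge1$ such that

$$t_{\ell+i}\le K\lambda^it_\ell\qquad(\ell\ge1,\ i\ge0). \tag{A.8}$$

Choose $M$ so large that $A:=2K\lambda^{M+1}$ satisfies $4A^aq^M\le1$.

Start from a large $\ell_0$. Given $\ell_\nu$, let $\mu_\nu$ be the least index with $t_{\mu_\nu}\ge2t_{\ell_\nu}$, and set $\ell_{\nu+1}=\mu_\nu+M$. Write $T_\nu=t_{\ell_\nu}$ and $e_\nu=E_{\ell_\nu}$. Applying (A.8) with $\ell=\mu_\nu-1$ gives

$$2T_\nu\le T_{\nu+1}\le AT_\nu. \tag{A.9}$$

Let $\mathcal V$ be the set of $\nu$ such that $e_{\nu+1}>e_\nu/(4A^a)$. Then

$$T_{\nu+1}^ae_{\nu+1}\le\tfrac14T_\nu^ae_\nu\qquad(\nu\notin\mathcal V). \tag{A.10}$$

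If $\nu\in\mathcal V$, then fewer than $M$ of the epochs $I_{\ell_\nu+1},\dots,I_{\ell_{\nu+1}}$ are fast, by the choice of $M$. Epoch lengths are nondecreasing, so the fast ones together are no longer than the last $M$. The slow ones therefore contain at least $t_{\mu_\nu}-T_\nu\ge T_\nu$ indices.

By (A.7), each of these indices has $\delta_j\ge\Phi'(e_{\nu+1})^{-2}$. Their predictions add up to at most $e_\nu<4A^ae_{\nu+1}$. With (A.9), this yields

$$T_{\nu+1}\le4A^{a+1}e_{\nu+1}\Phi'(e_{\nu+1})^2\qquad(\nu\in\mathcal V). \tag{A.11}$$

*Summing the lengths.* Put $L_\nu=\sqrt{T_\nu e_\nu}$. By A3, the Cauchy–Schwarz inequality and (A.9),

$$\sum_{T_\nu<j\le T_{\nu+1}}\|y_{j+1}-y_j\|\le\sqrt{A/\sigma}\;L_\nu. \tag{A.12}$$

Take $a=1$, and consider those $\nu\in\mathcal V$ for which $2^{-i-1}<e_{\nu+1}\le2^{-i}$. By (A.11), they all satisfy

$$\sqrt{T_{\nu+1}}\le2A\,2^{-i/2}\Phi'(2^{-i-1}).$$

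The $T_\nu$ at least double at each stage, so the sum of these square roots is at most four times this bound. The corresponding $L_{\nu+1}$ therefore add up to at most

$$8A\,2^{-i}\Phi'(2^{-i-1})\le32A\left[\Phi(2^{-i-1})-\Phi(2^{-i-2})\right].$$

Summing over $i$ shows that $\sum_{\nu\in\mathcal V}L_{\nu+1}<\infty$. For $\nu\notin\mathcal V$, (A.10) gives $L_{\nu+1}\le\frac12L_\nu$. Hence

$$\sum_\nu L_\nu\le2L_0+2\sum_{\nu\in\mathcal V}L_{\nu+1}<\infty.$$

By (A.12), the sequence of iterates has finite length, and so it converges. Its limit is critical by Lemma 8 and the continuity of $\alpha$. □

**Proof of Theorem 2.** We now have $f_*=f(x_*)$ and $\Phi'(\tau)=O(\tau^{-\theta})$.

Let $\theta>\frac12$, and take $a=1/(2\theta-1)>1$ in the preceding construction. By (A.11), $T_{\nu+1}^ae_{\nu+1}$ is bounded for $\nu\in\mathcal V$. By (A.10), it is then bounded for all $\nu$.

For $T_\nu<j\le T_{\nu+1}$ we deduce from (A.9) that $D_j\le e_\nu=O(j^{-a})$. With (A.4) and (A.6), this gives the first estimate. Moreover, (A.9) and (A.12) give

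$$\|y_j-x_*\|=O\Big(\sum_{i\ge\nu}T_i^{(1-a)/2}\Big)=O\big(j^{(1-a)/2}\big),$$

and $(a-1)/2=(1-\theta)/(2\theta-1)$.

Finally let $\theta=\frac12$. Lemmas 9 and 10 provide $c>0$ and, in each late epoch $I_\ell$, an index $i$ with

$$E_{\ell-1}-E_\ell\ge\delta_i\ge cD_i\ge cE_\ell.$$

Thus $E_\ell=O((1+c)^{-\ell})$, and (A.4) and (A.6) give the estimates for $\alpha(y_j)^2$ and $|F_j-f_*|$. The steps in $I_\ell$ have total length at most $\sqrt{t_\ell E_{\ell-1}/\sigma}$. This decreases geometrically, because (A.8) holds, with a suitable $K$, for every $\lambda\in(1,1+c)$. Summing over $\ell\ge\ell(j)$ gives the estimate for $\|y_j-x_*\|$. □
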